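# The Limits of Acceleration in Risk-sensitive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse objectives are often minimized in the hope of lowering the ordinary expected loss. Lee, Park and Shin asked whether, and when, minimizing an empirical optimized certainty equivalent (OCE) yields the fast rates of sample variance penalization (SVP). We answer this question with matching upper and lower bounds. Let $\varepsilon=\log(N/\delta)/n$ for $N$ hypotheses, $n$ samples and confidence $1-\delta$. Our first result determines, for every disutility function and up to absolute constants, the worst-case excess expected loss in terms of the variance of the best hypothesis. Acceleration is possible, but a gain at zero variance forces a proportional loss at large variance. The best OCE falls short of SVP by a factor of order $\varepsilon^{-1/4}$. We then determine how much several OCEs help. The optimal factor is $\varepsilon^{-1/(4k)}$ for $k$ adaptively tuned training runs, and $\varepsilon^{-1/(2k+2)}$ for one convex objective built from $k$ OCEs. In both models, matching SVP takes $\Theta(\log(1/\varepsilon))$ OCEs.

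## 1 Introduction

Many learning algorithms give extra weight to samples with high loss. Examples include minimizing the average top-$k$ loss or conditional value-at-risk (CVaR) [7], the entropic risk [16], and the mean-variance [9]. All of these objectives are optimized certainty equivalents [3]. They are used to protect against bad outcomes, and also as regularizers when the real target is the expected loss.

The theoretical model for the second use is sample variance penalization [17], which adds a multiple of the empirical standard deviation to the empirical loss. If the loss of the best hypothesis has standard deviation $\sigma$, then SVP has excess expected loss $O(\sigma\sqrt\varepsilon+\varepsilon)$. Empirical risk minimization (ERM) can incur $\Omega(\sqrt\varepsilon)$ even when $\sigma=0$.

Lee, Park and Shin [15] studied empirical OCE minimization (EOM). For finite classes, their bound on its excess expected loss has order $\mathrm{Lip}(\phi)\sigma+\sqrt\varepsilon$, where $\phi$ is the disutility function. This never improves on the bound for ERM. However, they showed that CVaR does accelerate on one example with two hypotheses, and they left open when EOM accelerates as SVP does. Later work mostly concerns the risk-sensitive objective itself, or asymptotics at a fixed regular problem (see Appendix B). To our knowledge, the question has remained open.

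We settle it for bounded losses and finite classes. The lower bounds allow the disutility to be nonsmooth, to take the value $+\infty$, and to depend on $n$, $N$ and $\delta$.

- **Theorem 2** gives the exact order of the excess expected loss for every disutility. A fixed OCE has the fast rate at $\sigma=0$ precisely when it penalizes deviations at least quadratically on both sides (Corollary 3). The rates at $\sigma=0$ and $\sigma=1/2$ always have product $\Omega(\varepsilon)$, and no OCE improves on mean-variance (Corollary 4).
- **Theorem 6** treats tuning. With $k$ training runs, the smallest achievable ratio to the SVP guarantee has order $\varepsilon^{-1/(4k)}$. Adaptive choices and unlimited validation data do no better than a fixed grid.
- **Theorem 7** treats a single convex objective that aggregates $k$ OCEs. The smallest ratio has order $\varepsilon^{-1/(2k+2)}$, and an explicit combination of $k$ CVaRs attains it.

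Appendix A contains the proofs.

**Notations.** For $p\in[0,1]$ we write $\bar p=1-p$. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, which in particular do not depend on the disutility or on $k$. We have not optimized constants.

## 2 Measures of acceleration

Fix integers $n,N\ge2$ and $\delta\in(0,1/8]$, and assume throughout that
$$\varepsilon:=\frac{\log(N/\delta)}{n}\le 10^{-6}.$$
An *instance* consists of a distribution $P$ on a space $\mathcal Z$ and a list $\mathcal F$ of at most $N$ loss functions $f:\mathcal Z\to[0,1]$. The mean and standard deviation of $f(Z)$ are $R(f)$ and $\sigma(f)$. Their values under the empirical distribution of $n$ independent samples are $R_n(f)$ and $\sigma_n(f)$.

### 2.1 Risk measures: optimized certainty equivalents

A *disutility* is a nondecreasing closed convex function $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ with $\phi(0)=0$ and $1\in\partial\phi(0)$. Its excess $\psi(t):=\phi(t)-t$ is convex and nonnegative, vanishes at zero, and is finite on $(-\infty,0]$. For $X\sim Q$,
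$$\mathrm{oce}^\phi(Q):=\inf_\lambda\{\lambda+\mathbb E\phi(X-\lambda)\}=\mathbb EX+D(Q),\qquad D(Q):=\inf_\lambda\mathbb E\psi(X-\lambda).$$
We call $D(Q)$ the *premium*. If $Q$ is supported on $[0,1]$, the infimum may be restricted to $\lambda\in[0,1]$, since $\psi$ is monotone on each half-line. The *inverted OCE* [15] of $X$ is minus the OCE of $-X$.

We write $\mathrm{oce}_n(f)$ and $D_n(f)$ for the OCE and premium of the empirical law of $f$. EOM returns the minimizer of $\mathrm{oce}_n$, with ties going to the smallest index.

For $0<\gamma\le1/2$, *mean-variance* is the OCE whose disutility equals $t+\gamma t^2$ for $t\ge-1/(2\gamma)$ and is constant to the left of that point. Its empirical objective is $R_n+\gamma\sigma_n^2$.

### 2.2 Performance measures: profile and price

**Definition (Profile and price).** The *profile* $\mathcal E(\sigma)$ of a learner is the infimum of all $e\ge0$ such that
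$$\Pr\Big[R(\hat f)-\min_{f\in\mathcal F}R(f)>e\Big]\le\delta$$
on every instance in which some minimizer $f^*$ of $R$ has $\sigma(f^*)\le\sigma$. The *price* of the learner is
$$\Pi:=\sup_{0\le\sigma\le1/2}\frac{\mathcal E(\sigma)}{\sigma\sqrt\varepsilon+\varepsilon}.$$

Profiles are nondecreasing. We write $\mathcal E_\phi$ for the profile of EOM with disutility $\phi$. SVP with objective $R_n+10\sqrt\varepsilon\,\sigma_n$ has $\Pi\lesssim1$, by [17] or by (3) below. The price therefore measures how far a learner falls short of the SVP guarantee.

## 3 Tight performance guarantees for empirical OCE minimizers

### 3.1 Expected loss guarantee via two-point laws

Let $g(t,p)$ be the premium of $t\cdot\mathrm{Bern}(p)$, and let $m(t):=\min\{\psi(t),\psi(-t)\}$. Define
$$S_\phi:=\varepsilon+\sup_{0<t\le1}\min\Big\{t\sqrt\varepsilon,\ \frac{\varepsilon t^2}{m(t)}\Big\},\qquad B_\phi(\sigma):=\sup\big\{g(t,p):\ t,p\in[0,1],\ t^2p\bar p\le\sigma^2\big\},$$
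where division by zero gives $+\infty$. The first quantity measures the sampling noise that the premium fails to suppress. The second measures the handicap that the premium places on the best hypothesis. Together they control the premium of every empirical law.

**Lemma 1 (Variance-based bounds).** Let $Q$ be finitely supported on $[0,1]$, with variance $s^2$. For every $\sigma>0$,
$$\frac{\varepsilon s^2}{S_\phi}-S_\phi\ \le\ D(Q)\ \le\ B_\phi(\sigma)\Big(1+\frac{2s^2}{\sigma^2}\Big).$$

The lemma gives the upper bound in the next theorem, and two Bernoulli constructions give the lower bound (see Appendices A.2 and A.3).

**Theorem 2 (Profile of EOM).** For every disutility $\phi$ and every $\sigma\in\{0\}\cup[\sqrt\varepsilon,1/2]$,
$$\mathcal E_\phi(\sigma)\asymp S_\phi+B_\phi(\sigma).\tag{1}$$

**Table 1.** The two terms of (1), up to absolute constants.

| Risk measure | $\psi(t)$ on $[-1,1]$ | $S_\phi$ | $B_\phi(\sigma)$ |
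|---|---|---|---|
| Expected loss | $0$ | $\sqrt\varepsilon$ | $0$ |
| Mean-variance, $\gamma\le1/2$ | $\gamma t^2$ | $\min\{\sqrt\varepsilon,\varepsilon/\gamma\}$ | $\gamma\sigma^2$ |
| Entropic risk, $\gamma\le1$ | $(e^{\gamma t}-1)/\gamma-t$ | $\min\{\sqrt\varepsilon,\varepsilon/\gamma\}$ | $\gamma\sigma^2$ |
| CVaR at level $\alpha$ | $\max\{\bar\alpha t/\alpha,-t\}$ | $\min\{\sqrt\varepsilon,\varepsilon/\bar\alpha\}$ | $\min\{\bar\alpha,\sigma\sqrt{\bar\alpha/\alpha}\}$ |
| Quartic | $t^4/4$ | $\varepsilon^{2/3}$ | $\sigma^2$ |

We always have $S_\phi\le2\sqrt\varepsilon$, and the variance lemma of [15] gives $B_\phi(\sigma)\le\mathrm{Lip}(\phi)\sigma/2$. Thus (1) sharpens both terms of their guarantee, and it cannot be improved further for any $\phi$.

*Remark.* Formula (1) can fail for $0<\sigma<\sqrt\varepsilon$. Take CVaR with $\alpha=1/n$, the hypotheses $f_1\sim\mathrm{Bern}(1/(4n^2))$ and $f_2\equiv1/2$, and $\delta=1/(5n)$. With probability greater than $\delta$, the sample of $f_1$ contains a one and EOM returns $f_2$. Yet $S_\phi+B_\phi(\sigma(f_1))\to0$. Since $\mathrm{Lip}(\phi)\sigma(f_1)/2\le1/4$, the example also shows that the confidence term in the expected loss theorem of [15] must depend on $\phi$. Their proof yields that term with a factor $\mathrm{Lip}(\phi)$.

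### 3.2 Conditions for acceleration and its cost

Theorem 2 identifies the disutilities that accelerate. The results of this subsection are proved in Appendix A.4.

**Corollary 3 (Conditions for acceleration).** Fix $\phi$ and let $\varepsilon\to0$. Then

1. $\mathcal E_\phi(0)=O(\varepsilon)$ if and only if $C_\phi:=\inf_{0<|t|\le1}\psi(t)/t^2>0$;
2. $\mathcal E_\phi(0)=o(\sqrt\varepsilon)$ if and only if $\psi(t)>0$ for all $t\ne0$.

The constant $C_\phi$ already appears in the variance lemma of [15], although it plays no role in their final bound. The next result shows that acceleration always has a cost, however $\phi$ is scaled with the sample size.

**Corollary 4 (Optimality of mean-variance).** For every $\phi$ there is $\gamma\in(0,1/2]$ such that the profile $\mathcal E^{\rm mv}_\gamma$ of mean-variance satisfies
$$\mathcal E^{\rm mv}_\gamma(\sigma)\ \lesssim\ \frac\varepsilon\gamma+\gamma\sigma^2\ \lesssim\ \mathcal E_\phi(\sigma)\qquad\text{for all }\sigma\in[0,1/2].$$
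In particular,
$$\mathcal E_\phi(0)\cdot\mathcal E_\phi(\sigma)\gtrsim\varepsilon\sigma^2.\tag{2}$$

An OCE with rate $O(\varepsilon)$ at zero variance therefore has worst-case excess loss bounded away from zero. An OCE that keeps ERM's worst-case rate $O(\sqrt\varepsilon)$ gains at most a constant factor at zero variance. SVP has both rates at once. Inequality (2) also gives $\Pi\gtrsim\varepsilon^{-1/4}$ for every OCE, which mean-variance attains with $\gamma=\varepsilon^{1/4}$.

Risk-seeking objectives do not accelerate at all.

**Proposition 5 (Inverted OCEs).** For every disutility, empirical inverted OCE minimization has $\mathcal E(0)\ge\sqrt\varepsilon/80$.

## 4 Performance guarantees with several OCEs

There are two natural ways to try to escape (2). One is to train several times and keep the best result. The other is to train once on a combination of risk measures.

### 4.1 Tuning: several training runs

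A *$k$-run procedure* knows $n,N,\delta$ and works in $k$ rounds on one training sample. In round $i$ it chooses a disutility $\phi_i$ and receives the index and the $n$ training losses of the corresponding EOM hypothesis. It is also told the true joint loss distribution of all hypotheses received so far, which amounts to unlimited validation data. Each choice may depend on this information and on private randomness. The output must be one of the received hypotheses.

The procedure has no other access to the instance. Some such restriction is needed, since a learner that inspects every hypothesis can simply run SVP.

**Theorem 6 (Price of $k$ runs).** Let $k\ge1$.

1. A nonadaptive $k$-run procedure that uses only mean-variance and no validation data has $\Pi\lesssim\varepsilon^{-1/(4k)}$.
2. If $\delta<\frac1{8(k+1)}$ and $N\ge\delta^{-2}$, every $k$-run procedure has $\Pi\gtrsim\varepsilon^{-1/(4k)}$.

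For example, with $\delta=1/n$ and $N=n^2$, a constant price requires $\Theta(\log n)$ runs. The lower bound (Appendix A.5) hides one good hypothesis among decoys that work for all disutilities simultaneously. A run that is too risk-averse returns a safer decoy, and a run that is not risk-averse enough returns a lucky one. Neither outcome reveals which mistake was made, so binary search is impossible.

### 4.2 Aggregation: one convex objective

A *$k$-level criterion* is a functional
$$\rho(Q)=A\big(\mathbb E_QX,\ \mathrm{oce}^{\phi_1}(Q),\dots,\mathrm{oce}^{\phi_k}(Q)\big),$$
where $A:\mathbb R^{k+1}\to\mathbb R$ is convex and coordinatewise nondecreasing, with $A(0)=0$ and $A(x+c\mathbf 1)=A(x)+c$. Such a criterion is a convex risk measure, so it preserves convexity of the losses. The class contains mixtures and maxima of $k$ OCEs, and Kusuoka representations [12] supported on $k$ CVaR levels. The associated learner minimizes $\rho$ of the empirical law.

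**Theorem 7 (Price of $k$ levels).** For every $k\ge1$, the infimum of $\Pi$ over $k$-level criteria is $\asymp\varepsilon^{-1/(2k+2)}$. If $\Lambda:=\varepsilon^{-1/(2k+2)}\ge30$, this order is attained by the coherent risk measure
$$\rho(Q)=\mathbb E_QX+15\Lambda\sqrt\varepsilon\,\Big(\sum_{i=1}^k\frac{\alpha_i}{\bar\alpha_i}\big(\mathrm{CVaR}_{\alpha_i}(Q)-\mathbb E_QX\big)^2\Big)^{1/2},\qquad\frac{\alpha_i}{\bar\alpha_i}=\varepsilon\Lambda^{4i}.$$

The proof is in Appendix A.6. On Bernoulli losses, matching SVP requires a premium close to $\sqrt{\varepsilon p\bar p}$. Testing at two amplitudes lets us replace each OCE by a piecewise linear function of $p$ with one kink. With only $k$ kinks, the combined premium is convex over a long range of $p$, and there it cannot follow the square root.

Theorems 6 and 7 agree at $k=1$. In general, a convex objective needs $2k-1$ OCEs to reach the exponent of $k$ separate runs.

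## 5 Summary and future directions

We have (a) determined the expected loss guarantee of every empirical OCE minimizer, (b) characterized when it accelerates and at what cost, and (c) found the optimal exponents for tuning and for aggregating $k$ OCEs. The upper bounds use finiteness of $\mathcal F$ only through (3), so they apply to any class satisfying that inequality. The lower bounds are worst-case statements over bounded losses. We leave open whether the same exponents hold for convex parametric losses, and whether retraining on reweighted samples can reduce the number of runs.

## Broader impacts

This work is theoretical. Risk aversion is often adopted for safety or fairness, and Theorem 2 quantifies its largest possible cost in average performance. The lower bounds do not argue against risk aversion when the tail of the loss is itself the concern.

## A Omitted proofs

Put $\ell:=\log(N/\delta)=n\varepsilon$, so that $\ell\ge\log16$. We describe hard instances by the laws of their losses. They are realized by coordinate maps on a cube with a product distribution, so different hypotheses have independent losses.

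### A.1 Preliminaries

We use three published facts.

**Empirical Bernstein bounds** [17, Theorems 4 and 10]. Fix $f$ and let $V_n=\frac n{n-1}\sigma_n^2$. Each of the inequalities
$$R-R_n\le\sqrt{\frac{2V_n\log(2/\eta)}n}+\frac{7\log(2/\eta)}{3(n-1)},\qquad\sqrt{V_n}\le\sigma+\sqrt{\frac{2\log(1/\eta)}{n-1}}$$
holds with probability at least $1-\eta$. Take $\eta=\delta/(3N)$, apply the first inequality also to $1-f$, and use $\log(6N/\delta)\le2\ell$. With probability at least $1-\delta$, every $f\in\mathcal F$ then satisfies
$$|R(f)-R_n(f)|\le10\big(\sigma_n(f)\sqrt\varepsilon+\varepsilon\big),\qquad\sigma_n(f)\le\sigma(f)+10\sqrt\varepsilon.\tag{3}$$

**Exceeding the mean** [10]. If $p>1/n$, then $\Pr[\mathrm{Bin}(n,p)\ge np]>1/4$. This also holds at $p=1/n$, where the probability is $1-(1-1/n)^n$.

**Berry–Esseen** (see [6]). For $0<p<1$, the distribution function of a standardized $\mathrm{Bin}(n',p)$ variable is uniformly within $(n'p\bar p)^{-1/2}$ of the standard normal distribution function $\Phi$.

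Write $\hat p$ for the empirical mean of $n$ samples of $\mathrm{Bern}(p)$, and set
$$d(p):=\tfrac1{40}\sqrt{\varepsilon p\bar p},\qquad u:=\max\{1,\lfloor\ell/4\rfloor\}\in[\ell/8,\ell/2].$$
We call the sample *lucky* if $\hat p\le p-d(p)$.

**Lemma 8.** If $p\bar p\ge400\varepsilon$, then $d(p)\le p\bar p/800$, and the sample is lucky with probability at least $e^{-u}$.

*Proof.* The first claim is immediate. Split the sample into $u$ blocks of sizes $n_j\ge n/(2u)$, so that $n_jp\bar p\ge p\bar p/\varepsilon\ge400$. The sum of block $j$ is at most $n_jp-0.1\sqrt{n_jp\bar p}$ with probability at least $\Phi(-0.1)-0.05>1/e$. If this happens in every block, then $p-\hat p\ge0.1\sqrt{up\bar p/(2n)}\ge d(p)$. ∎

**Lemma 9 (Three tests).** Let $\rho$ be a functional of laws on $[0,1]$ that is nondecreasing in the stochastic order and assigns the value $c$ to the constant $c$. For $t\in(0,1]$, let $G(t,p):=\rho(t\cdot\mathrm{Bern}(p))-tp$. The profile of empirical $\rho$-minimization satisfies:

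- (a) $\mathcal E(t\sqrt{p\bar p})\ge G(t,p)$ if $p\ge1/n$;
- (b) $\mathcal E(0)\ge t\,d(p)-G(t,p-d(p))$ if $p\bar p\ge400\varepsilon$;
- (c) $\mathcal E(0)\ge\varepsilon/8$.

*Proof.* We may assume that the claimed bound is positive. Note that $\rho$ takes values in $[0,1]$.

(a) Take one hypothesis $t\cdot\mathrm{Bern}(p)$ and one constant $c$ with $tp<c<tp+G(t,p)$. With probability greater than $1/4$ we have $\hat p\ge p$, and monotonicity then forces the learner to return the constant. The excess is $c-tp$. Let $c$ increase to its upper limit.

(b) Take $N-1$ independent hypotheses $t\cdot\mathrm{Bern}(p)$ and one constant $c$ with $\rho(t\cdot\mathrm{Bern}(p-d(p)))<c<tp$. Each Bernoulli sample is lucky with probability at least $e^{-\ell/2}$. Since $(N-1)e^{-\ell/2}\ge\sqrt{N\delta}/2\ge2\delta$, some sample is lucky with probability at least $1-e^{-2\delta}>\delta$. The learner then returns a Bernoulli hypothesis, with excess $tp-c$. Let $c$ decrease to its lower limit.

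(c) Take $N-1$ independent hypotheses $\mathrm{Bern}(\varepsilon/4)$ and the constant $\varepsilon/8$. Each Bernoulli sample is identically zero with probability $(1-\varepsilon/4)^n\ge e^{-\ell/2}$. Conclude as in (b). ∎

Lemma 9 applies to OCEs, inverted OCEs and $k$-level criteria.

We also record some properties of $g(t,p)=\inf_\lambda\{p\psi(t-\lambda)+\bar p\psi(-\lambda)\}$. It is concave and nonnegative in $p$, and it vanishes at $p=0$ and $p=1$. For $0<p<1$,
$$\min\{p\psi(t/2),\bar p\psi(-t/2)\}\le g(t,p)\le\min\{p\psi(t),\bar p\psi(-t)\}.\tag{4}$$
For the upper bound take $\lambda=0$ or $\lambda=t$. For the lower bound consider $\lambda\le t/2$ and $\lambda\ge t/2$ separately.

Given $q\in[800\varepsilon,1/2]$, choose $p=q$ if $m(t)=\psi(t)$, and $p=\bar q$ otherwise. Then $p\bar p\ge q/2\ge400\varepsilon$ and $\sqrt{\varepsilon q}/60\le d(p)\le q$. By (4),
$$t\,d(p)-g(t,p-d(p))\ge\frac{t\sqrt{\varepsilon q}}{60}-2q\,m(t).\tag{5}$$

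### A.2 Proof of Lemma 1

Write $S=S_\phi$. For each $t\in(0,1]$, either $t\sqrt\varepsilon\le S$ or $m(t)\ge\varepsilon t^2/S$. In both cases $\psi(\pm t)\ge\varepsilon t^2/S-S$. Taking expectations and minimizing over $\lambda\in[0,1]$ proves the lower bound.

For the upper bound, first consider a two-point law with gap $t$ and variance $v=t^2p\bar p$. If $v\le\sigma^2$, its premium is at most $B_\phi(\sigma)$. Otherwise, multiply the smaller of its two probabilities by $\theta=\sigma^2/(2v)$ and give the remaining mass to the other point. The new variance is at most $2\theta v=\sigma^2$. By concavity, the new premium is at least $\theta g(t,p)$. Hence $g(t,p)\le2vB_\phi(\sigma)/\sigma^2$, and the claim holds for two-point laws.

For general $Q$, let $\lambda^*$ attain $D(Q)$. It exists because $\psi$ is closed and $[0,1]$ is compact. Every function $\lambda\mapsto\psi(x-\lambda)$ with $x\in[0,1]$ is finite on $(1,\infty)$, so the subdifferential sum rule applies. It gives $w_x\in\partial\psi(x-\lambda^*)$ with $\sum_xQ(x)w_x=0$.

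We can write $Q=\sum_j\pi_jQ_j$, where each $Q_j$ has at most two atoms and $\sum_xQ_j(x)w_x=0$. To do so, repeatedly remove either an atom with $w_x=0$, or as much mass as possible in balanced proportions from two atoms whose $w_x$ have opposite signs. Each step exhausts an atom.

The point $\lambda^*$ is optimal for every $Q_j$, so $D(Q)=\sum_j\pi_jD(Q_j)$. Also $\sum_j\pi_j\mathrm{Var}(Q_j)\le s^2$. Averaging the two-point bounds finishes the proof. ∎

### A.3 Proof of Theorem 2

*Upper bound.* Write $S=S_\phi$ and work on the event (3). By the AM–GM inequality and Lemma 1,
$$10\sigma_n(f)\sqrt\varepsilon\le\frac{\varepsilon\sigma_n^2(f)}S+25S\le D_n(f)+26S.$$
As $\varepsilon\le S$, we get $|R(f)-R_n(f)|\le D_n(f)+36S$ for all $f$. Therefore
$$R(\hat f)\le\mathrm{oce}_n(\hat f)+36S\le\mathrm{oce}_n(f^*)+36S\le R(f^*)+2D_n(f^*)+72S.$$
If $\sigma=0$, then $D_n(f^*)=0$ almost surely. If $\sigma\ge\sqrt\varepsilon$, then $\sigma_n(f^*)\le11\sigma$, and Lemma 1 gives $D_n(f^*)\le243B_\phi(\sigma)$.

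*Lower bound by $B_\phi$.* Since $B_\phi(0)=0$, assume $\sigma\ge\sqrt\varepsilon$. Take $(t,p)$ with $t>0$ and $t^2p\bar p\le\sigma^2$. If $p\ge1/n$, Lemma 9(a) gives $\mathcal E_\phi(\sigma)\ge g(t,p)$. If $p<1/n$, use $1/n$ in place of $p$. The variance is then at most $1/n\le\sigma^2$, and concavity gives $g(t,1/n)\ge(1-1/n)g(t,p)$. Thus $\mathcal E_\phi(\sigma)\ge B_\phi(\sigma)/2$.

*Lower bound by $S_\phi$.* Lemma 9(c) gives $\mathcal E_\phi(0)\ge\varepsilon/8$. Fix $t\in(0,1]$ and put
$$q=\min\Big\{\frac12,\ \varepsilon\Big(\frac t{240\,m(t)}\Big)^2\Big\}.$$
If $q<800\varepsilon$, then $t/m(t)\lesssim1$, so $\varepsilon t^2/m(t)\lesssim\varepsilon\lesssim\mathcal E_\phi(0)$. Otherwise we can use (5). The choice of $q$ ensures $2q\,m(t)\le t\sqrt{\varepsilon q}/120$, so Lemma 9(b) gives
$$\mathcal E_\phi(0)\ge\frac{t\sqrt{\varepsilon q}}{120}\gtrsim\min\Big\{t\sqrt\varepsilon,\frac{\varepsilon t^2}{m(t)}\Big\}.$$
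Taking the supremum over $t$ yields $\mathcal E_\phi(\sigma)\ge\mathcal E_\phi(0)\gtrsim S_\phi$. ∎

*Entries of Table 1.* The values of $S_\phi$ follow by substitution. For mean-variance and entropic risk, $\psi(t)\asymp\gamma t^2$ on $[-1,1]$, so $g(t,p)\asymp\gamma t^2p\bar p$. For CVaR, $g(t,p)=t\min\{p\bar\alpha/\alpha,\bar p\}$. This is at most both $\bar\alpha$ and $t\sqrt{p\bar p\,\bar\alpha/\alpha}$, and the tabulated value is attained at $p=\alpha$. For the quartic, use $\psi(t)\le t^2/4$ for the upper bound and (4) with $t=1$ for the lower bound.

### A.4 Proofs of Corollaries 3 and 4 and Proposition 5

*Corollary 3.* By Theorem 2, it suffices to study $S_\phi$. As $\varepsilon\downarrow0$,
$$\frac{S_\phi}\varepsilon=1+\sup_{0<t\le1}\min\Big\{\frac t{\sqrt\varepsilon},\frac{t^2}{m(t)}\Big\}\ \uparrow\ 1+\frac1{C_\phi},$$
which proves the first claim.

If $\psi$ vanishes at a nonzero point, then $m(t_0)=0$ for some $t_0\in(0,1]$, and $S_\phi\ge t_0\sqrt\varepsilon$. Otherwise, since $m$ is nondecreasing, $S_\phi/\sqrt\varepsilon\le\sqrt\varepsilon+\max\{\tau,\sqrt\varepsilon/m(\tau)\}$ for every $\tau\in(0,1]$. Let $\varepsilon\to0$ and then $\tau\to0$. ∎

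*Corollary 4.* Put $\gamma=\varepsilon/(2S_\phi)\le1/2$. Then $\varepsilon/\gamma=2S_\phi\lesssim\mathcal E_\phi(\sigma)$. If $\sigma<\sqrt\varepsilon$, then $\gamma\sigma^2\le S_\phi$. If $\sigma\ge\sqrt\varepsilon$, Lemma 1 applied to $2\sigma\cdot\mathrm{Bern}(1/2)$ gives $2\gamma\sigma^2\le S_\phi+B_\phi(\sigma)\lesssim\mathcal E_\phi(\sigma)$. This proves the second inequality, and hence (2).

Mean-variance has $S\le2\varepsilon/\gamma$ and $B(\sigma)=\gamma\sigma^2$. Theorem 2 at $\max\{\sigma,\sqrt\varepsilon\}$ gives the first inequality. ∎

*Proposition 5.* An inverted OCE is at most the mean, so $G\le0$. Apply Lemma 9(b) with $t=1$ and $p=1/2$. ∎

### A.5 Proof of Theorem 6

*Upper bound.* Let $K=\varepsilon^{-1/(4k)}$. For $i=1,\dots,k$, let $\hat f_i$ be the mean-variance minimizer with $\gamma_i=K^{1-2i}/2$. Output the $\hat f_i$ with the smallest value of $U:=R_n+10\sqrt\varepsilon\,\sigma_n$.

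Put $s=\sigma(f^*)+\sqrt\varepsilon\in[\sqrt\varepsilon,1]$. Since $K^{2k}\sqrt\varepsilon=1$, some $i$ satisfies $K^{2i-2}\le s/\sqrt\varepsilon\le K^{2i}$. For this $i$, both $\gamma_is^2$ and $\varepsilon/\gamma_i$ are at most $2Ks\sqrt\varepsilon$. On the event (3),
$$\begin{aligned}R(\hat f)\le U(\hat f_i)+10\varepsilon&\le R_n(\hat f_i)+\gamma_i\sigma_n^2(\hat f_i)+25\varepsilon/\gamma_i+10\varepsilon\\&\le R_n(f^*)+\gamma_i\sigma_n^2(f^*)+25\varepsilon/\gamma_i+10\varepsilon.\end{aligned}$$
Also $\sigma_n(f^*)\le10s$ and $R_n(f^*)\le R(f^*)+110s\sqrt\varepsilon$. The excess is therefore $\lesssim Ks\sqrt\varepsilon$.

*Lower bound.* Let $L=(1600\varepsilon)^{-1/(4k)}$, so that $L\ge\max\{1,K/7\}$. Define
$$p_j=800\varepsilon L^{4j}\quad(0\le j\le k),\qquad q_j=L^2p_j\quad(0\le j<k).$$
All these numbers lie in $[800\varepsilon,1/2]$.

**Step 1: decoys.** Every decoy has mean $1/2$. One is the constant $1/2$. In addition, for each $j<k$ and each $p\in\{q_j,\bar q_j\}$, there is a group of $\lceil3\sqrt N\rceil$ independent decoys with law
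$$\tfrac12+\tfrac14(\mathrm{Bern}(p)-p).$$
The assumptions give $k+1\le\sqrt N/8$, so the decoys and one further hypothesis number at most $N$. They also give $4\le\ell\le\frac32\log N$, so $e^{-u}\ge N^{-3/8}$.

Let $\mathcal G$ be the event that every group contains a lucky sample. By Lemma 8, with $x=N^{1/8}$,
$$\Pr[\mathcal G^c]\le2k\,e^{-3x}\le\tfrac14x^4e^{-3x}\le\tfrac12.$$
To a disutility $\phi$ associate the number $a=m(1/4)\in[0,\infty)$. By monotonicity and (5), the following holds on $\mathcal G$. For every $\phi$ and every $j<k$, some decoy has
$$\mathrm{oce}_n\le\frac12-\frac{\sqrt{\varepsilon q_j}}{240}+2q_ja.\tag{6}$$

**Step 2: targets.** Instance $j\in\{0,\dots,k\}$ consists of the decoys followed by the independent target
$$h_j=\tfrac12-\Delta_j+\tfrac12(\mathrm{Bern}(p_j)-p_j),\qquad\Delta_j=\frac{L\sqrt{\varepsilon p_j}}{1000}\le\frac14.$$
The target takes values in $[0,1]$, and every decoy has excess $\Delta_j$. Let $\mathcal T_j$ be the event that the target's sample has $\hat p\ge p_j$. It has probability greater than $1/4$. On this event, monotonicity and (4) give, for every $\phi$,
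$$\mathrm{oce}_n(h_j)\ge\tfrac12-\Delta_j+p_ja.\tag{7}$$

**Step 3: each target is returned only in its own window.** Put $\tau_j=\sqrt{\varepsilon/q_j}/960$ for $j<k$. Partition $[0,\infty)$ into
$$I_0=(\tau_0,\infty),\qquad I_j=(\tau_j,\tau_{j-1}]\quad(0<j<k),\qquad I_k=[0,\tau_{k-1}].$$
We claim that on $\mathcal G\cap\mathcal T_j$, a run with $a\notin I_j$ cannot return $h_j$. There are two cases.

- If $j\ge1$ and $a>\tau_{j-1}$, then $p_ja>L\sqrt{\varepsilon p_j}/960>\Delta_j$. By (7), the constant decoy strictly beats the target.
- If $j<k$ and $a\le\tau_j$, then (6) gives a decoy with $\mathrm{oce}_n\le\frac12-L\sqrt{\varepsilon p_j}/480<\frac12-\Delta_j$. By (7), it strictly beats the target.

**Step 4: adaptivity.** Consider the reference instance in which the target is replaced by the constant $1$, which is never returned. Couple all instances by using the same decoy samples and the same private randomness. On the reference instance the procedure chooses disutilities with values $a_1,\dots,a_k$. These miss at least one of the $k+1$ windows. Hence, for some fixed $j$, the event
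$$\mathcal M_j=\mathcal G\cap\{a_1,\dots,a_k\notin I_j\}$$
has probability at least $1/(2(k+1))$.

The event $\mathcal M_j$ is independent of $\mathcal T_j$. On their intersection, Step 3 and induction on the rounds show that the procedure makes the same choices and receives the same information on instance $j$ as on the reference instance. It therefore outputs a decoy. This happens with probability at least $1/(8(k+1))>\delta$, so $\mathcal E(\sigma(h_j))\ge\Delta_j$.

Finally, $\sigma(h_j)\le\sqrt{p_j}/2$ gives $\sigma(h_j)\sqrt\varepsilon+\varepsilon\le\sqrt{\varepsilon p_j}$. Thus $\Pi\ge L/1000$. ∎

### A.6 Proof of Theorem 7

*Lower bound.* Fix a $k$-level criterion with price $\Pi$. For $0<p<1$, define
$$b_i(p)=\min\{p\psi_i(1/2),\bar p\psi_i(-1/2)\},\qquad H(p)=A(0,b_1(p),\dots,b_k(p))\ge0.$$
Translation equivariance gives $G(t,p)=A(0,g_1(t,p),\dots,g_k(t,p))$. By (4) and monotonicity of $A$,
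$$G(1/2,p)\le H(p)\le G(1,p).$$
Lemma 9(a) with $t=1$ and Lemma 9(b) with $t=1/2$ now yield
$$H(p)\le2\Pi\sqrt{\varepsilon p\bar p}\qquad\text{if }p\bar p\ge\varepsilon,\tag{8}$$
$$\tfrac1{80}\sqrt{\varepsilon p\bar p}\le\Pi\varepsilon+H(p-d(p))\qquad\text{if }p\bar p\ge400\varepsilon.\tag{9}$$

We pass to the odds $r=p/\bar p$, noting that $p\bar p\ge\min\{r,1/r\}/4$. Put $r_0=1600\varepsilon$ and $L=r_0^{-1/(2k+2)}$. The endpoints of $[r_0,1/r_0]$ have ratio $L^{4(k+1)}$, and each $b_i$ has at most one kink. So this interval contains a subinterval $[r_-,r_+]$, with $r_+=L^4r_-$, on which every $b_i$ is affine in $p$.

On this subinterval $H$ is convex in $p$. Its perspective
$$J(r)=(1+r)\,H\Big(\frac r{1+r}\Big)$$
is therefore convex in $r$, and (8) reads $J(r)\le2\Pi\sqrt{\varepsilon r}$.

Now fix $r=L^2r_-$ and the corresponding $p$. Then $p\bar p\ge400L^2\varepsilon$. Let $p'=p-d(p)$, with odds $r'$. Lemma 8 gives $r/2\le r'\le r$, $1-p'\le2\bar p$, and $p\bar p/2\le p'(1-p')\le2p\bar p$. We claim that
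$$H(p')\le8\Pi\sqrt{\varepsilon p\bar p}/L.\tag{10}$$
If $L^2<2$, this follows from (8) at $p'$. Otherwise $r'\in[r_-,r_+]$, and convexity and nonnegativity of $J$ give
$$J(r')\le J(r_-)+\frac r{r_+}J(r_+)\le\frac{4\Pi\sqrt{\varepsilon r}}L.$$
Multiplying by $1-p'\le2\bar p$ proves (10).

Insert (10) and $\varepsilon\le\sqrt{\varepsilon p\bar p}/L$ into (9). We obtain $1/80\le9\Pi/L$, so $\Pi\ge L/720\gtrsim\varepsilon^{-1/(2k+2)}$.

*Upper bound.* Suppose first that $\Lambda\ge30$, and put $r_i=\alpha_i/\bar\alpha_i=\varepsilon\Lambda^{4i}$ for $1\le i\le k$. Since CVaR is at least the mean, the criterion in the theorem corresponds to
$$A(x_0,\dots,x_k)=\max_{\theta\ge0,\ \|\theta\|_2\le1}\Big\{x_0+\sum_{i=1}^k15\Lambda\sqrt{\varepsilon r_i}\,\theta_i(x_i-x_0)\Big\}.$$
By Cauchy–Schwarz, the weights in the sum total at most $15\Lambda\sqrt{2\varepsilon r_k}=15\sqrt2/\Lambda\le1$. Thus $A$ is a maximum of convex combinations, and $\rho$ is a coherent $k$-level criterion.

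Let $Q$ be a law on $[0,1]$ with variance $s^2$, and put $y_i=\sqrt{r_i}\,(\mathrm{CVaR}_{\alpha_i}(Q)-\mathbb E_QX)$. We show that
$$\|y\|_2^2\le2s^2,\qquad s^2\le2\Lambda^2\big(\|y\|_2^2+\varepsilon\big).\tag{11}$$
Let $w:(0,1)\to[-1,1]$ be the nonincreasing rearrangement of $X-\mathbb EX$, and let $W(v)=\int_0^vw$. Then $\int_0^1w^2=s^2$ and $\mathrm{CVaR}_\alpha(Q)-\mathbb EX=W(\alpha)/\alpha$.

For the first inequality, observe that $y_i=\langle w,e_i\rangle$ in $L^2(0,1)$, where $e_i=(\mathbf 1_{(0,\alpha_i)}-\alpha_i)/\sqrt{\alpha_i\bar\alpha_i}$. The Gram matrix has entries $\langle e_i,e_j\rangle=\Lambda^{-2|i-j|}$. Its row sums are at most $2$, and hence so is its operator norm. This gives $\|y\|_2^2\le2s^2$.

For the second inequality, monotonicity of $w$ and $W(1)=0$ give $-W(v)/\bar v\le w(v)\le W(v)/v$. Hence $|w(v)|\le W(v)/(v\bar v)$. Under the substitution $r=v/\bar v$ we have $dv=\bar v^2\,dr$, so
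$$w(v)^2\,dv\le(W(v)/v)^2\,dr.$$
Since $W$ is concave and vanishes at $0$ and $1$, the ratio $W(v)/v$ is nonincreasing and $W(v)/\bar v$ is nondecreasing. Consequently,
$$\frac{W(v)}v\le\frac{y_i}{\sqrt{r_i}}\quad\text{for }r\ge r_i,\qquad\frac{W(v)}v\le\frac{y_i\sqrt{r_i}}r\quad\text{for }r\le r_i.$$
The range $r\in[r_i/\Lambda^2,\Lambda^2r_i]$ therefore contributes at most $2\Lambda^2y_i^2$ to $\int w^2$. These $k$ ranges cover $[\varepsilon\Lambda^2,1/(\varepsilon\Lambda^2)]$. The remaining values of $v$ have measure at most $2\varepsilon\Lambda^2$, and $|w|\le1$ there. This proves (11).

Write $\rho_n(f)$ for the criterion at the empirical law of $f$. On the event (3), the two parts of (11) give, for all $f$,
$$\rho_n(f)\le R_n(f)+22\Lambda\sqrt\varepsilon\,\sigma_n(f),\qquad R(f)\le\rho_n(f)+25\Lambda\varepsilon.$$
Combining these with $\rho_n(\hat f)\le\rho_n(f^*)$ and with (3) at $f^*$, we get $R(\hat f)-R(f^*)\lesssim\Lambda(\sigma(f^*)\sqrt\varepsilon+\varepsilon)$.

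If $\Lambda<30$, use only $k'$ levels, where $k'<k$ is the largest integer with $\varepsilon^{-1/(2k'+2)}\ge30$. We have $k'\ge1$ because $\varepsilon\le10^{-6}$. Maximality gives $\varepsilon^{-1/(2k'+2)}\le(\varepsilon^{-1/(2k'+4)})^2<900$. A $k'$-level criterion is also a $k$-level criterion, and this one has $\Pi\lesssim1\le\Lambda$. ∎

## B Related work

**Variance penalization.** The closest works are [15] and [17]. The comparison of a constant loss with a Bernoulli loss, which underlies Lemma 9, is due to Maurer and Pontil. They used it against ERM, and Lee, Park and Shin reused it to show that CVaR can accelerate. The upper bound $\varepsilon/\gamma+\gamma\sigma^2$ for mean-variance is a standard consequence of Bernstein-type inequalities. The geometric grid in Theorem 6 and the decomposition of a centered law into two-point laws in Lemma 1 are also standard devices. Our contributions are the characterization for every disutility, the matching lower bounds, and the $k$-level construction.

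Duchi and Namkoong [5] obtain an SVP-type guarantee with a convex objective, by robust optimization over a $\chi^2$ ball. The dual form of their objective optimizes a scale parameter as well as the anchor $\lambda$. Our results show that the anchor alone cannot suffice, and they quantify the cost of replacing the scale parameter with finitely many OCEs.

**Impossibility of improving ERM.** Lam [13] and Lam and Wang [14] show that, without side information, broad classes of regularized and robust methods cannot improve on ERM to first order. Those results are asymptotic and assume a regular problem with a well-behaved optimum. In our setting SVP does improve the rate, so the obstruction lies in the form of the objective. The price in Section 2 is a competitive ratio in the spirit of the price of adaptivity of Carmon and Hinder [4].

**Guarantees for risk-sensitive objectives.** Estimation and optimization of OCEs are studied in [2, 8, 11], and minimax rates for CVaR in [18]. Variance reduction and generalization for tilted losses are studied in [1, 16]. These works treat the risk-sensitive objective itself or one particular disutility, whereas our lower bounds concern the expected loss and hold for all disutilities.
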